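# A Folk Theorem for Adversarially Robust Nash Equilibria in Recurrent Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker takes over up to $k$ of $n$ agents at deployment, and the others are not told which. In an adversarially robust Nash equilibrium (ARNEQ), each agent maximizes its worst-case return against such attacks. We determine exactly which worst-case returns arise in approximate ARNEQ as the discount factor tends to one, for every $1\le k<n$. The setting is a finite general-sum Markov game with a state that recurs under all policies and at least two actions per agent. Actions are observed, policies may use history, and the corrupted set stays fixed. The limit set is nonempty, can be nonconvex, and is described entirely by quantities of games in which the corrupted set is known. Each of its points is attained by one joint policy that does not depend on the discount factor. Over $T$ steps, not knowing the corrupted set costs $O(\tau\sqrt{kT\log(nT)})$, where $\tau$ bounds the expected return time, and the factor $\sqrt{kT}$ is necessary. In common-reward games, one such equilibrium asymptotically achieves both the optimal return without an attack and the best possible guarantee for every agent.

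## 1 Introduction

Agents trained by multi-agent reinforcement learning (MARL) may be tampered with after training. Nika et al. (2024) model this by an attacker who inspects all $n$ policies and rewrites up to $k$ of them. Their solution concept, the ARNEQ, asks each agent to best respond while expecting the attack that is worst for itself. They prove that a stationary, state-by-state version exists and propose methods to train it.

This leaves open how good an equilibrium defense can be. What can it guarantee to each agent? How much is lost because the corrupted agents are unknown? Must robustness lower the return when nobody attacks, as it does in two of their three environments?

Without corruption, the folk theorem answers questions of this kind: patient agents can sustain any feasible and individually rational payoff by punishing deviations. That argument fails here for three reasons. A corrupted agent can provoke a punishment in order to hurt the punishers. If the others therefore tolerate deviations, a selfish agent can pose as a corrupted one. Finally, good defenses randomize, so corrupted agents can do damage without ever playing a forbidden action.

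We show that an agent's own worst-case attacker can enforce the equilibrium. The agents tolerate $k$ deviators and punish only after seeing $k+1$. No admissible attack can trigger this punishment. However, an attacker who wants to hurt agent $i$ has the option of exposing all $k$ of its agents, after which any deviation by $i$ triggers it. Agent $i$ must plan for that option.

Our results hold for recurrent Markov games with observed actions and a fixed corrupted set, as defined in Section 2.

- First, we characterize the limit set of approximate ARNEQ guarantees, together with the returns these equilibria can earn without an attack (Theorem 1). No dimension or genericity condition is needed. Under strict inequalities we also obtain exact equilibria (Theorem 2).
- Second, we turn defenses against known corrupted sets into one defense against an unknown set. The loss is $O(\tau\sqrt{kT\log(nT)})$ over $T$ steps (Theorem 3), and $\sqrt{kT}$ is unavoidable (Proposition 1).
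- Third, we show that every payoff of the classical folk theorem remains a limiting no-attack payoff of ARNEQ. With a common reward, robustness and performance do not conflict in the limit (Corollary 1).
- Finally, we show that memory is essential. In a one-state game, equilibria with memory guarantee almost $1$, while no stationary joint policy guarantees more than $1/\binom{n-1}{k}$ (Example 1).

### 1.1 Other Related Work

#### 1.1.1 Corrupted agents in games and MARL.

Worst-case reasoning about Byzantine players appears in Aiyer et al. (2005) and Moscibroda et al. (2006). Eliaz (2002) and Abraham et al. (2006) study stronger notions, which require optimality against every faulty behavior and need not exist. Li et al. (2024) place a prior on the corrupted agents of a cooperative team. Sun & Wang (2026) prove regret bounds for a central learner facing a fixed coalition whose actions are hidden. We know of no earlier characterization of long-run ARNEQ payoffs, even for repeated games.

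#### 1.1.2 Folk theorems.

The case $k=0$ is classical (Aumann & Shapley, 1994; Fudenberg & Maskin, 1986; Dutta, 1995). Sugaya & Wolitzky (2020) show that cooperation fails in large anonymous games under smooth Bayesian uncertainty about the number of committed players, because no player is then pivotal. Our construction uses the worst case to make every agent pivotal. The need to punish two indistinguishable suspects together, which we meet when $k=1$, is known as joint rationality (Renault & Tomala, 2004; Hörner et al., 2011). Here it turns out to impose no restriction.

#### 1.1.3 Approachability and detection.

We use approachability (Blackwell, 1956), with weights updated at a recurrent state as in Shimkin & Shwartz (1993). Alon et al. (2022) show that a single deviator can be identified, and Gauthier et al. (2026) give sequential tests for deviations. Our audit combines such a test with an agent-by-agent decomposition of the outcome. Related decompositions appear in Athey & Segal (2013) and Kuba et al. (2022).

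## 2 Problem Formulation

**Notation.** $\Delta(X)$ is the set of distributions on $X$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are coordinatewise. A function evaluated at a mixed action denotes its expectation. The symbol $O(\cdot)$ hides only absolute constants.

### 2.1 Preliminaries

A Markov game has agents $\mathcal N=\{1,\dots,n\}$, a finite state space $\mathcal S$, and finite action sets $\mathcal A_i$ with $|\mathcal A_i|\ge2$. Write $\mathcal A=\prod_i\mathcal A_i$. The rewards are $R_i:\mathcal S\times\mathcal A\to[0,1]$, the transition kernel is $P$, and the initial distribution is $\mu$. Put $(Ph)(s,a)=\sum_{s'}P(s'|s,a)h(s')$.

A policy $\pi_i$ maps the history of states and joint actions to $\Delta(\mathcal A_i)$. Agents move simultaneously and randomize independently. For $\gamma\in[0,1)$, the normalized value is
$$V_i^\gamma(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR_i(s_t,a_t).$$

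**Assumption 1** *There are a state $s^\circ$ and a number $\tau$ such that, from every state and under every rule for choosing joint actions, $\mathbb E\min\{t\ge1:s_t=s^\circ\}\le\tau$.*

This covers repeated games, episodic games that restart after a bounded horizon, and irreducible Markov games.

### 2.2 Attack Model

Fix $1\le k<n$. Let $\mathcal K$ be the family of sets of at most $k$ agents, including $\emptyset$, and let $\mathcal N_i=\{K\in\mathcal K:i\notin K\}$. After seeing the policies, the attacker picks $K\in\mathcal K$ and a history-dependent policy $\sigma_K$ with values in $\Delta(\mathcal A_K)$. The agents outside $K$ are *honest*.

The attacker always has a deterministic optimal policy. Requiring its agents to randomize independently would therefore not change any worst-case value.

### 2.3 Defense Objective

The *guarantee* of agent $i$ is
$$U_i^\gamma(\pi)=\min_{K\in\mathcal N_i}\min_{\sigma_K}V_i^\gamma(\sigma_K,\pi_{-K}).$$
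We call $V^\gamma(\pi)$ the *clean payoff*.

**Definition 1** *A joint policy $\pi$ is an $\epsilon$-ARNEQ if $U_i^\gamma(\pi)\ge U_i^\gamma(\pi_i',\pi_{-i})-\epsilon$ for all $i$ and $\pi_i'$. It is exact if $\epsilon=0$.*

The set $K$ is chosen once, as in the attack model and training objective of Nika et al. (2024, Sections 2.2 and 4). Their Definition 2 is a stationary variant in which $K$ is chosen again at every state.

## 3 Theoretical Results

We first describe the equilibrium set, then state the folk theorem and its consequences. Full proofs are in the Appendix. Throughout,
$$\beta(T)=\tau\sqrt{kT\log(nT)},\qquad \epsilon_\gamma=\tau\sqrt{k(1-\gamma)\log\tfrac{n}{1-\gamma}}.$$

### 3.1 The Equilibrium Set

The *feasible set* $Z$ is the polytope of vectors $\sum_{s,a}d(s,a)R(s,a)$, where $d\in\Delta(\mathcal S\times\mathcal A)$ satisfies
$$\sum_ad(s',a)=\sum_{s,a}d(s,a)P(s'|s,a)\quad\text{for all }s'.$$

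For $K\in\mathcal K$, $\lambda\in\Delta(\mathcal N\setminus K)$ and $i\notin K$, consider two average-reward equations in $(g,h)$:
$$g+h(s)=\max_{x_{-K}}\ \min_{a_K}\ [\lambda\cdot R+Ph](s,x_{-K},a_K),\tag{1}$$
$$g+h(s)=\min_{x_{-(K\cup\{i\})},\ y\in\Delta(\mathcal A_K)}\ \max_{a_i}\ [R_i+Ph](s,a_i,y,x_{-(K\cup\{i\})}).\tag{2}$$
Here $x$ ranges over products of mixed actions. By Lemma 1, each equation determines $g$ uniquely. Call it $g_K(\lambda)$ in (1) and $p_i^K$ in (2).

Thus $g_K(\lambda)$ is the weighted return that the honest agents can secure when they know $K$. The *punishment level* $p_i^K$ is the return to which $K$ and the other agents can hold $i$. Define
$$F_K=\{w\in\mathbb R^n:\lambda\cdot w\le g_K(\lambda)\text{ for all }\lambda\in\Delta(\mathcal N\setminus K)\},\qquad F=\bigcap_{K\in\mathcal K}F_K.$$

**Definition 2** *A witness for agent $i$ at $v$ is a pair $(K,z)\in\mathcal N_i\times Z$ such that*
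$$p_i^K\le v_i,\qquad z_i=v_i,\qquad z_j\ge v_j\ \text{ for all }j\notin K.$$
*Let $\mathcal E$ be the set of $v\in F$ at which every agent has a witness.*

The same coalition must serve two purposes. It must support an outcome that gives $i$ exactly $v_i$ while respecting the other honest agents' guarantees. It must also be able to help punish $i$ for rejecting that outcome.

### 3.2 The Folk Theorem

**Theorem 1** *Let Assumption 1 hold and $1\le k<n$.*

*(a) Let $\gamma_\nu\to1$ and $\delta_\nu\to0$, and let $\pi^\nu$ be a $\delta_\nu$-ARNEQ for the discount factor $\gamma_\nu$. If the guarantees converge to $v$ and the clean payoffs converge to $z^\circ$, then $v\in\mathcal E$, $z^\circ\in Z$ and $z^\circ\ge v$.*

*(b) Conversely, let $v\in\mathcal E$ and $z^\circ\in Z$ with $z^\circ\ge v$. There is one joint policy $\pi$ that, for every $\gamma$, is an $O(\epsilon_\gamma)$-ARNEQ and satisfies*
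$$\|U^\gamma(\pi)-v\|_\infty+\|V^\gamma(\pi)-z^\circ\|_\infty=O(\epsilon_\gamma).$$

*(c) The set $\mathcal E$ is nonempty, and every $v\in\mathcal E$ admits such a $z^\circ$.*

*Proof sketch.* For (a), agent $i$ has one policy that secures almost $p_i^K$ against every $K$ at once. Suppose that every coalition holding $i$ to $v_i$ has $p_i^K>v_i$. Switching to that policy with a small probability then gains against these coalitions and keeps $i$ above $v_i$ against the others. Part (b) is the construction in Section 4. Part (c) follows from the proof of Corollary 1. □

Strict inequalities give exact equilibria.

**Theorem 2** *Let Assumption 1 hold, and let $v+\zeta\mathbf 1\in F$ for some $\zeta>0$. Suppose that each $i$ has a pair $(K,z)\in\mathcal N_i\times Z$ with $p_i^K<v_i$, $z_i<v_i$, and $z_j>v_j$ for all $j\notin K\cup\{i\}$. Then for every $\delta>0$ and all $\gamma$ close enough to $1$, some exact ARNEQ has guarantees within $\delta$ of $v$.*

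### 3.3 Unknown versus Known Corrupted Agents

**Theorem 3** *Let Assumption 1 hold, and choose $w^D\in F_D\cap[0,1]^n$ for each $D\in\mathcal K$. There is one joint policy such that, for every initial state, every $T\ge1$, every attack on a set $K\in\mathcal K$ and every $j\notin K$,*
$$\mathbb E\sum_{t<T}R_j(s_t,a_t)\ge T\min_{D\subseteq K}w_j^D-O(\beta(T)).$$

In particular, every nonnegative $v\in F$ can be guaranteed in the limit without knowing $K$. The next result shows that a similar transfer works in equilibrium.

**Corollary 1** *Let Assumption 1 hold. For each $K\in\mathcal K$, choose $w^K\in F_K$ with $w_j^K\ge p_j^K$ for all $j\notin K$. Such a choice always exists. Then some $v\in\mathcal E$ satisfies $v_i\ge\min_{K\in\mathcal N_i}w_i^K$ for all $i$. Moreover:*

*(i) Every $z^\circ\in Z$ with $z_i^\circ\ge p_i^\emptyset$ for all $i$ is the limiting clean payoff of an equilibrium from Theorem 1(b).*

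*(ii) With a common reward, write $g_K=g_K(\lambda)$. One such equilibrium has the optimal limiting clean payoff $g_\emptyset$ and gives each $i$ the limiting guarantee $\min_{K\in\mathcal N_i}g_K$. No joint policy has a larger limiting guarantee, even if the agents are told $K$.*

## 4 Constructing the Equilibrium

### 4.1 An Audited Defense

The policy of Theorem 3 defends against a set $D$ of suspects and enlarges $D$ as evidence accumulates. It restarts in epochs of lengths $M=1,2,4,\dots$. Every agent can run it from the public history. Fix a default action for each agent, and use the solutions of (1) and (2) given by Lemma 1.

---
**Algorithm 1** Audited defense, one epoch of length $M$

**Initialize** $D=\emptyset$, deficits $X_j=0$ and evidence $L_j=1$. Set $\alpha=\sqrt{\log(n)/M}$ and $\eta=\frac1{3\tau}\min\{\frac12,\sqrt{k\log(3nM)/M}\}$.

At each step, in state $s$:

1. If the epoch has just begun, or $s=s^\circ$, or $D$ has just changed, set $\lambda_j\propto e^{\alpha X_j}$ for $j\notin D$ and solve (1) for $(D,\lambda)$.
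2. Agents outside $D$ play a maximizer $x$ of (1). Agents in $D$ play their defaults. Define the score $Y(\cdot)=[\lambda\cdot R+Ph](s,\cdot)-h(s)-g$.
3. Observe $a$, and add $w_j^D-R_j(s,a)$ to $X_j$ for each $j\notin D$.
4. **Audit.** For $j=0,\dots,n$, let $W_j$ be the mean of $1-\eta Y$ when the coordinates in $D\cup\{1,\dots,j\}$ are fixed at $a$ and the others are drawn from $x$. Multiply each $L_j$ by $W_j/W_{j-1}$. Add to $D$ every $j$ with $L_j\ge nM$.

If $|D|>k$, all agents play their defaults for the rest of the epoch, with $Y=0$ and $h=0$.

---

### 4.2 Enforcement by the Attacker

A *script* for $z\in Z$ is a deterministic joint policy with long-run payoff $z$ (Lemma 3). Any departure from a script is seen immediately.

Fix $v\in\mathcal E$. Lemma 6 provides witnesses $(K_i,z^i)$ with $|K_i|=k$. Whenever $K_i=\{l\}$ and $K_l=\{i\}$, it also provides $z^{il}\in Z$ with $z_i^{il}\le v_i$ and $z_l^{il}\le v_l$.

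During the first $b=\lceil\log_2(n+1)\rceil$ steps, the actions of agent $j$ spell a binary number $m_j$. The default action stands for $0$ and every other action stands for $1$. Say that $m$ *accuses* $i$ if
$$m_j=i\ \text{ for all }j\in K_i,\qquad m_j=0\ \text{ for all }j\notin K_i\cup\{i\}.$$
This condition does not involve $m_i$.

Suppose that $m$ accuses two agents $i\ne l$. Every agent other than $l$ then sends $0$ or $l$, so $K_i=\{l\}$. Likewise $K_l=\{i\}$. Hence $m$ accuses nobody, one agent, or one such pair.

---
**Algorithm 2** Equilibrium policy for $(v,z^\circ)$

1. **Announce.** Every agent sends $0$. Let $m$ be the observed messages.
2. **Follow a script.** Use $z^\circ$ if $m=0$, use $z^i$ if only $i$ is accused, and use $z^{il}$ if $i$ and $l$ are accused. In all other cases go to step 4.
3. **Punish.** Consider the first step at which the script is not followed. If exactly one agent $i$ departs and $i$ is accused, the agents outside $K_i\cup\{i\}$ play the minimizer $x$ of (2) for $(i,K_i)$ forever. Otherwise go to step 4.
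4. **Fall back.** Start the policy of Theorem 3, with $w^D=v$ for all $D$.

Unspecified actions are defaults.

---

The guarantee does not assume that an attacker announces itself. The announcement is one of the attacks over which the worst case is taken, and it is used only to bound the gain from deviating.

## 5 Examples and Limits

**Example 1** *Let $n>2k$ and let there be one state. Each agent names a set of $k$ agents and either works or shirks. The common reward is $1$ if a strict majority names the same set and everyone outside that set works. Otherwise it is $0$.*

Honest agents who know $K$ can name a superset of it, so $g_K=1$. If everyone except $i$ shirks, the reward is $0$, so $p_i^K=0$. Since $Z=\{c\mathbf 1:0\le c\le1\}$, we obtain
$$\mathcal E=\{v\in[0,1]^n:\text{at most }k\text{ coordinates exceed }\textstyle\min_jv_j\}.$$
This set is nonconvex and contains points outside $Z$. The direct analogue of the classical folk theorem would intersect $F$ with the individual rationality constraints. That gives the whole cube and is therefore wrong.

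The example also shows the value of memory. We have $\mathbf 1\in\mathcal E$. Against a stationary joint policy, however, a set $K$ of size $k$ can name sets as prescribed and shirk. The reward is then $1$ only if the majority names $K$. These events are disjoint, so every agent's guarantee is at most $1/\binom{n-1}{k}$.

Finally, suppose that the first round sends the game to an absorbing state which repeats its reward forever. The same bound then holds for all policies, while agents who know $K$ still earn $1$. Hence Assumption 1 cannot simply be dropped.

The loss in Theorem 3 is also unavoidable, up to the logarithm and the dependence on $\tau$.

**Proposition 1** *For every $k\ge2$ there is a common-reward game with $n=3k+2$ and $\tau=2$ that has the following property for all even $T\ge k$. Agents who know $K\in\mathcal K$ can secure expected total reward $T/4$, so $\frac14\mathbf 1\in F$. Yet every joint policy admits an attack that holds the expected total reward to at most $T/4-\sqrt{kT}/32$.*

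## 6 Concluding Discussion

We characterized what adversarially robust equilibria can achieve for patient agents in recurrent Markov games with observed actions. The answer depends only on quantities computed with a known corrupted set. The gap between known and unknown corruption vanishes as the horizon grows, provided that the agents use memory.

The construction uses the model and the budget $k$. Its threats need not be subgame perfect. We make no claim of efficient computation, and Nash equilibria of repeated games are already PPAD-hard without corruption (Borgs et al., 2010). Hidden actions, and attackers who choose whom to corrupt during play, are natural next cases.

# Appendix

**Table of Contents.** A: Auxiliary Results. B: Proof of Theorem 3. C: Proofs of Theorem 1 and Corollary 1. D: Proof of Theorem 2. E: Proof of Proposition 1.

## A Auxiliary Results

**Lemma 1** *Let $\mathcal Th$ be the right side of (1), the right side of (2), or $[R_j+Ph](s,\varphi(s))$ for a fixed $\varphi:\mathcal S\to\Delta(\mathcal A)$. Then $g+h=\mathcal Th$ has a solution with $g\in[0,1]$, $h(s^\circ)=0$ and $\|h\|_\infty\le\tau$. The number $g$ is unique. If $J_\gamma$ solves $J=\mathcal T(\gamma J)$, then $(1-\gamma)J_\gamma(s)\to g$ for every $s$ as $\gamma\to1$. Moreover, $p_i^K\le p_i^D$ whenever $D\subseteq K$.*

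**Proof:** The operator $\mathcal T$ is monotone and commutes with adding constants. It is therefore nonexpansive in the sup norm, and $J_\gamma$ exists.

Choosing optimizers at each state shows that $J_\gamma$ is the unnormalized discounted value of a stationary rule with rewards $r_t\in[0,1]$. With $\theta$ the first positive time at $s^\circ$,
$$J_\gamma(s)-J_\gamma(s^\circ)=\mathbb E_s\sum_{t<\theta}\gamma^t\big(r_t-(1-\gamma)J_\gamma(s^\circ)\big)\in[-\tau,\tau].$$
The bounded pair $g_\gamma=(1-\gamma)J_\gamma(s^\circ)$, $h_\gamma=J_\gamma-J_\gamma(s^\circ)$ satisfies $g_\gamma+h_\gamma=\mathcal T(\gamma h_\gamma)$. Every limit point is a solution with the stated bounds.

Any solution has $\mathcal T^mh=h+mg$ for all $m$, so nonexpansiveness makes $g$ unique. This gives the convergence. Finally, enlarging $K$ enlarges the domain of the minimum in (2). This lowers $\mathcal T$, hence $J_\gamma$ and $g$. □

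We will repeatedly use one identity. If $Y=[r+Ph](s_t,a_t)-h(s_t)-g$ and $\xi=h(s_{t+1})-(Ph)(s_t,a_t)$, then
$$r(s_t,a_t)-g=Y+\xi+h(s_t)-h(s_{t+1}).\tag{3}$$
When $h$ is determined by the history, $\xi$ has mean zero given the history and $a_t$. For the solutions of Lemma 1, $|Y|\le3\tau$ and $|\xi|\le2\tau$.

**Lemma 2** *(i) If $\mathbb E\sum_{t<T}(R_j-c)\ge-O(\beta(T))$ for all $T\ge1$, then $V_j^\gamma\ge c-O(\epsilon_\gamma)$. The same holds for upper bounds and for weighted rewards $\lambda\cdot R$.*

*(ii) If $\gamma_\nu\to1$, every limit point of $\gamma_\nu$-discounted payoff vectors, under any policies and attacks, lies in $Z$.*

*(iii) Against any $\pi_{-K}$, some attack on $K$ ensures $\mathbb E\sum_{t<T}\lambda\cdot R\le Tg_K(\lambda)+2\tau$ for all $T$. The minimizers $(x,y)$ of (2) ensure $\mathbb E\sum_{t<T}R_i\le Tp_i^K+2\tau$, whatever $i$ does.*

**Proof:** (i) We have
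$$V_j^\gamma-c=(1-\gamma)^2\sum_{T\ge1}\gamma^{T-1}\,\mathbb E\sum_{t<T}(R_j-c).$$
Let $T$ be geometric with mean $H=1/(1-\gamma)$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\sqrt{T\log(nT)}\le\sqrt{H\log(nH)}$. Hence $(1-\gamma)\mathbb E\beta(T)\le\epsilon_\gamma$.

(ii) Normalized discounted occupancies satisfy $\sum_ad(s',a)=(1-\gamma)\mu(s')+\gamma\sum_{s,a}d(s,a)P(s'|s,a)$. Pass to a convergent subsequence.

(iii) At each history the attacker knows the honest mixed actions, and it takes the inner minimizer in (1). Then $Y$ has nonpositive conditional mean. The same is true under the minimizers of (2). Sum (3) over $t<T$. □

**Lemma 3 (Scripts)** *For each $z\in Z$ there is a deterministic history-dependent joint policy with the following property. From any state and under any behavior, let $\rho$ be the first step at which this policy is not followed. Then for all $j$ and $T$,*
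$$\Big|\mathbb E\sum_{t<\min(\rho,T)}(R_j-z_j)\Big|=O(\beta(T)).$$
*For each $\delta>0$ there is also a $\delta$-accurate script. For $\gamma$ near $1$, its normalized continuation payoff is within $\delta$ of $z$ after every history consistent with it.*

**Proof:** Let $d$ represent $z$. Let $\varphi(s)$ be the conditional law of $a$ given $s$, chosen arbitrarily at states of mass zero. Lemma 1 gives a solution $(g_j,h_j)$ for $R_j$ under $\varphi$. Averaging its equation against $d$ gives $g_j=z_j$. Hence $Y_j(s,a)=[R_j+Ph_j](s,a)-h_j(s)-z_j$ has mean zero under $\varphi(s)$.

We derandomize by the hyperbolic cosine method (Spencer, 1977). Within an epoch of length $M$, let $S_j$ be the running sum of $Y_j$. Play an action minimizing $\sum_j\cosh(\kappa(S_j+Y_j(s,a)))$, where $\kappa=\sqrt{2\log(2n)/M}/(3\tau)$. By Hoeffding's lemma, an action drawn from $\varphi(s)$ multiplies this potential by at most $e^{9\kappa^2\tau^2/2}$ in expectation. The minimizer does at least as well. Therefore $|S_j|\le3\tau\sqrt{2M\log(2n)}$ throughout the epoch, on every path that follows the rule.

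With epochs of lengths $1,2,4,\dots$, the sum of $Y_j$ over the first $\min(\rho,T)$ steps has absolute value $O(\beta(T))$. Now sum (3). The event $\{t<\rho\}$ is determined by the history and $a_t$, so the terms $\xi$ contribute zero in expectation.

For the second script, use epochs of one fixed length $M$. The sum of $Y_j$ over any $T$ consecutive steps has absolute value at most $(T/M+3)\,3\tau\sqrt{2M\log(2n)}$. Take $M$ large, and then apply (3) and the identity in the proof of Lemma 2(i) with $\gamma$ near $1$. □

The next lemma uses only step 4 of Algorithm 1, so that we can apply it twice.

**Lemma 4 (Audit)** *Run the audit for $M$ steps with history-dependent mixed actions $x_t$ and scores $Y_t:\mathcal A\to[-3\tau,3\tau]$. Suppose that $Y_t(a_{D_t},x_{t,-D_t})\ge0$ for every $a_{D_t}$. Let $K\in\mathcal K$. Suppose that, given the history, each $j\notin K\cup D_t$ draws from $x_{t,j}$ independently of all other agents. Then $\Pr(D_M\not\subseteq K)\le1/M$, and for all $T\le M$,*
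$$\mathbb E\sum_{t<T}Y_t(a_t)\ge-6\tau\sqrt{kM\log(3nM)}.$$

**Proof:** All $W_j$ lie in $[\frac12,\frac32]$. Also $W_0\le1$, $W_n=1-\eta Y_t(a_t)$, and $W_j=W_{j-1}$ for $j\in D_t$.

For $j\notin K\cup D_t$, the mean of $W_j$ given the history and the other agents' actions is $W_{j-1}$. Thus $L_j$ is a positive martingale of mean one for every $j\notin K$. By the maximal inequality, it reaches $nM$ with probability at most $1/(nM)$. A union bound proves the first claim.

Jensen's inequality gives $\mathbb E\log L_j\le0$ for $j\notin K$. For $j\in K$ we have $L_j\le3nM$, since each factor is at most $3$ and $L_j$ stops changing once it reaches $nM$. Using $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$,
$$-\eta\sum_{t<T}Y_t(a_t)-9\eta^2\tau^2T\le\sum_{t<T}\log\big(1-\eta Y_t(a_t)\big)\le\sum_j\log L_j.$$
Therefore $\mathbb E\sum_{t<T}Y_t(a_t)\ge-k\log(3nM)/\eta-9\eta\tau^2M$. This is the claimed bound when $k\log(3nM)\le M/4$. Otherwise the bound follows from $Y_t\ge-3\tau$. □

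## B Proof of the Defense Guarantee (Theorem 3)

Consider the first $T\le M$ steps of one epoch. Equation (1) gives the hypothesis of Lemma 4. Let $G$ be the event $D_M\subseteq K$, and fix $j\notin K$.

We first work on $G$. Split the steps into segments at the updates of $\lambda$, and let $N_e$ be the length of segment $e$. Consider the potential
$$\Phi=\frac1\alpha\log\sum_{l\notin D}e^{\alpha X_l}.$$
During segment $e$, each $X_l$ changes by an amount $c_l$ with $|c_l|\le N_e$. By Hoeffding's lemma, $\Phi$ increases by at most $\lambda\cdot c+\alpha N_e^2/2$. Enlarging $D$ can only decrease $\Phi$. Since $X_j\le\Phi$ and $\lambda_t\cdot w^{D_t}\le g_t$,
$$T\min_{D\subseteq K}w_j^D-\sum_{t<T}R_j\le\frac{\log n}{\alpha}+\frac\alpha2\sum_eN_e^2+\sum_{t<T}\big(g_t-\lambda_t\cdot R(s_t,a_t)\big).$$

By (3), the last sum equals $-\sum_t(Y_t+\xi_t)+\sum_t\big(h_t(s_{t+1})-h_t(s_t)\big)$. Every $h_t$ vanishes at $s^\circ$, so updates at $s^\circ$ do not disturb the telescoping. The set $D$ changes at most $\min(k,M)\le\sqrt{kM}$ times. The telescoping part is therefore at most $2\tau(1+\sqrt{kM})$.

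Let $\theta_t=\min\{u\ge1:s_{t+u}=s^\circ\}$. At step $t$, at most $\theta_t$ steps of the current segment remain. Hence $\sum_eN_e^2\le2\sum_{t<T}\theta_t$. We obtain
$$T\min_{D\subseteq K}w_j^D-\sum_{t<T}R_j\le\frac{\log n}\alpha+\alpha\sum_{t<T}\theta_t-\sum_{t<T}(Y_t+\xi_t)+2\tau(1+\sqrt{kM})+6\tau M\mathbf 1_{G^c}.$$
This also holds off $G$, because the left side is at most $M$ and $|Y_t+\xi_t|\le5\tau$.

Take expectations, using $\mathbb E\theta_t\le\tau$, $\mathbb E\xi_t=0$ and Lemma 4. The loss in the epoch is $O(\beta(M))$. Epochs that meet the first $T$ steps of the game have $M\le T$, and their losses sum to $O(\beta(T))$. □

Suppose instead that $D$ is fixed at the true set $K$ and the audit is omitted. Then $Y_t$ has nonnegative conditional mean, and the same proof secures $Tw_j^K-O(\beta(T))$ for all $j\notin K$. We call this the *known-set defense*.

## C Proof of the Folk Theorem (Theorem 1 and Corollary 1)

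### C.1 Necessity

**Lemma 5** *For every $i$ and $\pi_{-i}$, agent $i$ has a policy $\tilde\pi_i$ whose value is at least $p_i^K-O(\epsilon_\gamma)$ against every attack on every $K\in\mathcal N_i$.*

**Proof:** Agent $i$ runs the audit in epochs of lengths $1,2,4,\dots$. For $j\ne i$, let $x_{t,j}$ be the mixed action that $\pi_j$ prescribes at the current history. While $D_t\in\mathcal N_i$, take the solution $(p_i^{D_t},h_t)$ of (2) and set
$$Y_t(\cdot)=[R_i+Ph_t](s_t,\cdot)-h_t(s_t)-p_i^{D_t}.$$
Fix the agents outside $D_t\cup\{i\}$ at $x_t$. This leaves a matrix game between $i$ and $D_t$ with payoff $Y_t$. By (2) and the minimax theorem, its value is nonnegative. Agent $i$ plays a maximin action $x_{t,i}$. If $D_t\notin\mathcal N_i$, it plays its default and sets $Y_t=0$ and $h_t=0$.

Lemma 4 applies. On $G=\{D_M\subseteq K\}$, Lemma 1 gives $p_i^{D_t}\ge p_i^K$. Thus (3) gives, within an epoch,
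$$Tp_i^K-\sum_{t<T}R_i\le-\sum_{t<T}(Y_t+\xi_t)+2\tau(1+\sqrt{kM})+6\tau M\mathbf 1_{G^c}.$$
Take expectations, sum over epochs, and apply Lemma 2(i). □

**Proof of Theorem 1(a).** Lemma 2(ii) gives $z^\circ\in Z$. The empty attack gives $z^\circ\ge v$. Under the attack of Lemma 2(iii), every $j\notin K$ receives at least its guarantee. Hence $\lambda\cdot v\le g_K(\lambda)$, and so $v\in F$.

Fix $i$. For each $K\in\mathcal N_i$, take an attack on $K$ that minimizes the value of $i$ under $\pi^\nu$. Along a subsequence, the resulting payoff vectors converge to points $z^K\in Z$. They satisfy
$$z_j^K\ge v_j\ \text{ for all }j\notin K,\qquad \min_{K\in\mathcal N_i}z_i^K=v_i.$$

Suppose that no pair $(K,z^K)$ is a witness. Then $p_i^K>v_i$ whenever $z_i^K=v_i$. There are finitely many sets $K$, so for some small $q>0$ and some $c>0$,
$$(1-q)z_i^K+qp_i^K\ge v_i+c\quad\text{for all }K\in\mathcal N_i.$$
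Let $i$ toss a private coin at the start. With probability $q$ it follows the policy of Lemma 5, and otherwise it follows $\pi_i^\nu$. By Kuhn's theorem, this mixture is equivalent to a history-dependent policy. Its guarantee is at least $v_i+c-o(1)$, which contradicts $\delta_\nu\to0$. □

### C.2 Sufficiency

**Lemma 6** *For $v\in\mathcal E$, the witnesses $(K_i,z^i)$ can be chosen so that $|K_i|=k$ and the following holds. If $K_i=\{l\}$ and $K_l=\{i\}$, then some $z^{il}\in Z$ has $z_i^{il}\le v_i$ and $z_l^{il}\le v_l$.*

**Proof:** By Lemma 1, enlarging $K$ preserves a witness, so we may take $|K_i|=k$. The second requirement is empty if $k\ge2$. Let $k=1$.

If $n=2$, let each agent use its punishing policy from (2) against the other. By Lemma 2, a limit point of the resulting payoffs is a suitable $z^{12}$.

Let $n\ge3$. Equation (2) is the same for every singleton $K$, so $p_i^{\{j\}}$ does not depend on $j$. If $z^i\ge v$ in all coordinates, any singleton in $\mathcal N_i$ therefore forms a witness with $z^i$. For each such $i$, reassign $K_i=\{i+1\}$, with indices modulo $n$.

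Now suppose that $K_i=\{l\}$ and $K_l=\{i\}$. Since $n\ge3$, one of the two agents, say $i$, was not reassigned. Then $z^i$ is below $v$ in some coordinate, and that coordinate can only be $l$. Take $z^{il}=z^i$. □

**Proof of Theorem 1(b).** Let $\pi$ be Algorithm 2. The announcement contributes an error of at most $\min(b,T)\le\sqrt{bT}=O(\beta(T))$ to any $T$-step total.

*Guarantee.* Consider an attack on $K\in\mathcal K$ and an agent $j\notin K$. Only members of $K$ send nonzero messages. If $i$ is accused, then $K_i\subseteq K$, and therefore $K=K_i$. In that case $i$ is honest, is the only accused agent, and never leaves the script. So no punishment ever occurs.

Any script that is used has target $z^\circ$, or target $z^i$ with $K=K_i$. In both cases its $j$-th coordinate is at least $v_j$. Apply Lemma 3 up to the first departure, allow a loss of $1$ at that step, and apply Theorem 3 conditionally from the start of the fallback. This gives
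$$\mathbb E\sum_{t<T}(R_j-v_j)\ge-O(\beta(T)).$$
By Lemma 2(i), $U_j^\gamma(\pi)\ge v_j-O(\epsilon_\gamma)$.

*Deviations.* Fix $i$ and any policy $\pi_i'$. Consider the following attack on $K_i$. Its members announce $i$ and then follow the selected script. If $i$ leaves the script, they play the minimizer $y$ of (2) from the next step on.

Whatever $i$ sends, it is accused, and the selected script has $i$-th coordinate at most $v_i$. If $i$ leaves the script, it is the only agent to do so, and it is then held to $p_i^{K_i}\le v_i$. Lemmas 3 and 2(iii) give
$$\mathbb E\sum_{t<T}(R_i-v_i)\le O(\beta(T)).$$
Thus $U_i^\gamma(\pi_i',\pi_{-i})\le v_i+O(\epsilon_\gamma)$ for every $\pi_i'$, including $\pi_i$.

These two bounds prove the equilibrium property and the estimate for $U^\gamma(\pi)$. Without an attack, the script for $z^\circ$ is followed forever, which gives the estimate for $V^\gamma(\pi)$. □

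### C.3 Existence and Corollary 1

We first show that the punishment levels satisfy the constraints of $F_K$:
$$\sum_{j\notin K}\lambda_jp_j^K\le g_K(\lambda)\quad\text{for all }\lambda\in\Delta(\mathcal N\setminus K).\tag{4}$$
Consider the discounted game between the agents outside $K$, with their own rewards, and one player who controls $\mathcal A_K$ and minimizes $\lambda\cdot R$. Every finite discounted Markov game has a stationary profile that is a Nash equilibrium from every state (Fink, 1964). Let $J_j$ be the unnormalized values of such a profile, and let $J=\sum_j\lambda_jJ_j$.

Agent $j$ best responds, so $J_j\ge\mathcal T(\gamma J_j)$ for the operator in (2). The extra player best responds, so $J\le\mathcal T(\gamma J)$ for the operator in (1). Both maps are monotone contractions. Hence $J_j$ is at least the fixed point of the first map, and $J$ is at most the fixed point of the second. Multiply by $1-\gamma$ and let $\gamma\to1$ to obtain (4). Thus vectors $w^K$ as in Corollary 1 exist.

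Given such vectors, whose coordinates outside $K$ lie in $[0,1]$, define the compact sets
$$Z_K=\{z\in Z:z_j\ge w_j^K\text{ for all }j\notin K\}.$$
Play the known-set defense against the attack of Lemma 2(iii), and take a limit point of the payoffs. This shows that
$$\text{for every }\lambda\in\Delta(\mathcal N\setminus K),\ \text{some }z\in Z_K\text{ has }\lambda\cdot z\le g_K(\lambda).\tag{5}$$
In particular, $Z_K$ is nonempty. Set
$$v_i=\min\{z_i:K\in\mathcal N_i,\ z\in Z_K\}.$$
Every $z\in Z_K$ satisfies $z_j\ge v_j$ for all $j\notin K$, so (5) gives $v\in F$. A pair $(K,z)$ attaining $v_i$ satisfies $v_i=z_i\ge w_i^K\ge p_i^K$, so it is a witness. Hence $v\in\mathcal E$ and $v_i\ge\min_{K\in\mathcal N_i}w_i^K$.

This proves that $\mathcal E$ is nonempty. For an arbitrary point of $\mathcal E$, use it as the target in Theorem 3. A limit point of the clean payoffs is then a suitable $z^\circ$. This completes Theorem 1(c).

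For (i), averaging (1) against an occupancy measure shows that $Z\subseteq F_\emptyset$. We may therefore take $w^\emptyset=z^\circ$. Then $z^\circ\in Z_\emptyset$, so $z^\circ\ge v$.

For (ii), take $w^K=g_K\mathbf 1$, which is allowed by (4), and any $z^\circ\in Z_\emptyset$. Lemma 2(iii) gives the matching upper bounds, whether or not the honest policies depend on $K$. □

## D Proof of Exactness (Theorem 2)

Theorem 3 and Lemma 2 give $z^+\in Z$ with $z^+\ge v+\zeta\mathbf 1$. Let $(K_i,\hat z^i)$ be the pairs in the hypothesis, enlarged so that $|K_i|=k$. Let $z^i$ be the point between $\hat z^i$ and $z^+$ with $z_i^i=v_i$. Then $z_j^i>v_j$ whenever $\hat z_j^i\ge v_j$.

Suppose that $k=1$. Then $n\ge3$, since for $n=2$ the minimax theorem and $v\in F$ would give $v_i\le p_i^{K_i}$. Reassign $K_i=\{i+1\}$ whenever $\hat z_j^i\ge v_j$ for all $j\ne i$. As in Lemma 6, each pair with $K_i=\{l\}$ and $K_l=\{i\}$ contains an agent, say $i$, that was not reassigned. Then $z^{il}=\hat z^i$ is strictly below $v$ in both coordinates.

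Let $c>0$ be smaller than $\zeta$, the gaps $v_i-p_i^{K_i}$, and the strict margins of $z^i$ and $z^{il}$ just described. It suffices to obtain guarantees within $2\delta$ of $v$ for each $\delta<c/10$. Change Algorithm 2 in three ways:

- Use $\delta$-accurate scripts.
- Use the target $v+\zeta\mathbf 1$ in the fallback, and go directly to the fallback if $m=0$.
- If only $i$ is accused and $m_i\ne0$, punish $i$ immediately.

As before, no admissible attack triggers a punishment. Take $\gamma$ so close to $1$ that the scripts are $\delta$-accurate and $1-\gamma^b\le\delta$. Require also that, from any state, the fallback gives each honest $j$ at least $v_j+c-\delta$, and that punishment holds $i$ to at most $v_i-c+\delta$.

Suppose that a script with $i$-th coordinate $u\ge v_i+c$ is left for the fallback at a random time $\rho\le\infty$. Compare this with following the script forever. The payoff of an honest $i$ is at least
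$$u-\delta+\mathbb E[\gamma^\rho]\big((v_i+c-2\delta)-(u+\delta)\big)\ge v_i+c-4\delta.\tag{6}$$
Symmetrically, a script with coordinate at most $v_i-c$ that can be left only for a punishment gives $i$ at most $v_i-c+4\delta$.

Consider a deterministic optimal attack against $i$. Using $K_i$, announcing $i$ and following the script gives continuation payoffs within $2\delta$ of $v_i$ throughout. By (6), any other coalition, any wrong bit in the announcement, or any departure from the script gives a continuation payoff of at least $v_i+c-5\delta$. This exceeds $v_i+2\delta$. The optimal attack therefore uses $K_i$, announces $i$ and follows the script almost surely. In particular, $|U_i^\gamma(\pi)-v_i|\le2\delta$.

Against a deviation $\pi_i'$, use this attack until $i$ first departs from its prescribed action, which is deterministic on these histories. Then complete the announcement, follow any selected script, and join any punishment of $i$. At its first departure, $i$ has a continuation payoff of at most $v_i-c+5\delta$. Compliance would have given at least $v_i-2\delta$, which is larger. Hence $U_i^\gamma(\pi_i',\pi_{-i})\le U_i^\gamma(\pi)$. □

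## E Proof of the Lower Bound (Proposition 1)

There are $2k+1$ voters, $k$ keepers and one guesser. Voters name a keeper, and the other agents choose bits. The game starts at $s^\circ$, where the reward is $0$. It moves to state $J$ if a strict majority of voters names keeper $J$, and to state $1$ if there is no majority. At state $J$, the reward is $1$ if the guesser's bit differs from that of keeper $J$, and $0$ otherwise. The game then returns to $s^\circ$.

If $K$ is known, the honest voters select an honest keeper whenever one exists. If none exists, the guesser is honest. Uniform bits then secure $T/4$, and Lemma 2(iii) gives $\frac14\mathbf 1\in F$.

For the lower bound we adapt the argument of Auer et al. (2002). Fix a joint policy, and put $M=T/2$ and $d=\sqrt{k/(32M)}$. Attack $j$ corrupts the guesser and every keeper except $j$. All keepers draw their bits as prescribed. At a state $J\ne j$, the guesser copies the bit of keeper $J$ with probability $2d$ and otherwise plays uniformly. At all other states it plays uniformly.

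Let $\mathbb P_j$ be the resulting law of the first $T$ steps. Let $\mathbb P_0$ be the auxiliary law in which the guesser copies in this way at every keeper's state. Let $N_j$ count the visits to state $j$, and choose $j$ with $\mathbb E_0N_j\le M/k$.

The two laws differ only in the reward bit at state $j$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4d^2M/k=1/8$. By Pinsker's inequality, $\mathbb E_jN_j\le M/k+M/4\le3M/4$. The expected total reward under attack $j$ is therefore
$$\frac M2-d\,(M-\mathbb E_jN_j)\le\frac T4-\frac{dM}4=\frac T4-\frac{\sqrt{kT}}{32}.\qquad\square$$
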